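# A Short Proof of the Corrected Uniform Rate for Nonparametric, Contextual Preference Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The contextual multinomial logit (MNL) model describes how preferences among decision aids change with the setting in which they are used. The main estimation theorem of *Nonparametric, Contextual Preference Estimation and Assortment Optimization* states a uniform convergence rate for a regularized local likelihood estimator in this model. We show that the statement is false as printed, and we give a short proof of its sharp correction. The proof uses one identity for the likelihood equations and scalar concentration inequalities. With a smaller penalty and a linear extrapolation at the boundary, we recover the printed rate whenever the number of items is at most of logarithmic order in the sample size. Outside that regime, no estimator attains the printed rate. The corrected rate is minimax optimal in both regimes.

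**Keywords:** multinomial logit, local likelihood, uniform convergence, minimax rate

## 1 Introduction

A clinic deciding which support tools to offer needs to know which tools its clinicians would select, and the answer changes with the patient and the task. In the contextual MNL model, each of $n$ items has a preference parameter that varies smoothly with a context $x$. A decision maker is offered an assortment and selects one item or none. Once the preferences and the items' utilities are known, the best assortment is easy to compute. The statistical problem is to estimate the preferences at all contexts simultaneously.

The paper named in the abstract, which we cite as [NCP], treats this problem in its Theorem 3.1. All of its debiasing and inferential results assume that theorem. Its argument tracks gradient descent started at the true parameter, using Hessian eigenvalue bounds, a preliminary error bound and maximal inequalities for kernel estimators.

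We work directly with the likelihood equations. A random assortment contains about half of the items, so every pair of items is often offered together. The equations for the most overestimated and the most underestimated item then suffice to bound the range of the error. What remains is a linear system on a complete graph.

### 1.1 Recent Literature

The argument of [NCP] adapts those of Chen et al. (2019) for pairwise comparisons and Shen et al. (2023) for the non-contextual MNL model. Wang et al. (2024) study a similar kernel estimator for contextual pairwise comparisons.

Our argument is closest to that of Simons and Yao (1999), from whom we take the idea of examining the likelihood equations at the extreme coordinates of the error. Bong et al. (2020) extended their analysis to kernel-smoothed pairwise data. Maystre and Grossglauser (2015) wrote the MNL likelihood equations as balance equations between pairs of items. Bounding a Euclidean error by a score divided by a Laplacian eigenvalue is standard (Hajek et al., 2014; Shah et al., 2016). Recently, Han et al. (2026) and Yang and Ma (2026) obtained entrywise bounds for non-contextual pairwise data on general graphs. They use level-set arguments, which the present design does not require.

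The boundary bias of local constant smoothers is classical (Fan and Gijbels, 1996), as is correcting it by extrapolation (Rice, 1984). Our minimax bound uses the usual bump construction (Stone, 1982; Tsybakov, 2009).

### 1.2 Contributions

**An elementary proof.** We prove uniform Euclidean and entrywise error bounds for the estimator of [NCP], for every positive penalty. The whole proof is in Sections A and B, and its only probabilistic inputs are the scalar Chernoff and Bernstein inequalities. It uses no optimization algorithm, matrix concentration or empirical process theorem. It needs order $\log n$ observed assortments, where [NCP] assumes order $n\log n$.

**A sharp correction of the statement.** We do not prove the printed statement verbatim, because it fails for three separate reasons. Its penalty is too large by a factor of $n$, its estimator has first-order bias at the boundary, and its stochastic term is too small when $n$ is large. We prove each failure and give a repaired estimator with the optimal rate.

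### 1.3 Organization

Section 2 gives the model and assumptions. Section 3 states the upper and lower bounds, and Section 4 gives a consequence for the optimal assortment. Proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Decision Model

Let $n\ge2$ and $[n]_+=\{0,1,\dots,n\}$, where $0$ denotes no selection. Each $S\subseteq[n]$ enters the observed collection $\mathcal E$ independently with probability $p$, and is then offered $L$ times. The expected numbers of assortments and decisions are

$$N=2^np,\qquad m=NL.$$

We index decisions by $t$ and write $A_t=S\cup\{0\}$ for the options in decision $t$. For $\beta\in\mathbb R^{n+1}$, define the probability vector $\pi_t(\beta)$ by

$$\pi_{ti}(\beta)=\frac{e^{\beta_i}\,\mathbb 1(i\in A_t)}{\sum_{j\in A_t}e^{\beta_j}}.$$

Given $\mathcal E$, the observations $(X_t,y_t)$ are independent. The context $X_t$ has density $f$ on $\Omega=[0,1]^d$. Given $X_t$, the decision $y_t$ is the $i$th basis vector with probability $\pi_{ti}(\theta^*(X_t))$.

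### 2.2 Assumptions

We use the following parts of the assumptions of [NCP, Sections 2.4 and H.1].

**Assumption 1** (Context Space). The dimension $d$ is fixed. The density $f$ is Lipschitz and bounded away from zero on $\Omega$.

**Assumption 2** (Preference Values). The function $\theta^*$ lies in the class $\Theta$ of twice differentiable maps $\theta:\Omega\to\mathbb R^{n+1}$ with $\mathbf 1^T\theta(x)=0$ whose coordinates, together with their first and second partial derivatives, are bounded by a constant $B\ge1$.

**Assumption 3** (Kernel). The kernel $K$ is a Lipschitz probability density that is even in each coordinate. Its support is compact, and we scale it to lie in $[-1,1]^d$. We write $K_h(z)=h^{-d}K(z/h)$.

Implicit constants depend only on $d,f,B,K$ and on the constants in any stated choice of tuning parameters.

## 3 Estimation

### 3.1 Preference Parameter Estimation

For $\lambda>0$, the estimator is

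$$\widehat\theta(x)=\underset{\mathbf 1^T\beta=0}{\arg\min}\ \frac1L\sum_tK_h(X_t-x)\Big[\log\sum_{j\in A_t}e^{\beta_j}-y_t^T\beta\Big]+\frac\lambda2\|\beta\|_2^2. \tag{3.1}$$

Put

$$\varphi=\sqrt{\frac{\log(mh^{-d})}{mh^d}}+h^2.$$

Theorem 3.1 of [NCP] assumes $N\ge Cn\log n$, $nd\log m\le cm^{4/(4+d)}$ and $\lambda\asymp N\varphi$. It asserts that, with probability at least $1-O(n^{-10})$,

$$\sup_{x\in\Omega}\|\widehat\theta(x)-\theta^*(x)\|_2\lesssim\sqrt n\,\varphi. \tag{3.2}$$

To state the corrected result, let $\Omega_h=[h,1-h]^d$. Set $b(x)=h^2$ on $\Omega_h$ and $b(x)=h$ elsewhere.

**Theorem 3.1.** There are constants $C_0>0$ and $c_0\in(0,1/3]$ with the following property. Suppose that

$$N\ge C_0\log n,\qquad h\le c_0,\qquad mh^d\ge C_0\,n\log m. \tag{3.3}$$

Then, with probability at least $1-O(n^{-10})$, for all $x\in\Omega$ and all $\lambda>0$,

$$\|\widehat\theta(x)-\theta^*(x)\|_2\lesssim\sqrt n\left(\sqrt{\frac{n+\log m}{mh^d}}+b(x)+\frac{n\lambda}N\right),$$

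$$\|\widehat\theta(x)-\theta^*(x)\|_\infty\lesssim\sqrt{\frac{n\log m}{mh^d}}+b(x)+\frac{n\lambda}N.$$

See Section A for the proof. We first apply the theorem with the original penalty, for which the last condition of (3.3) can be dropped.

**Corollary 3.2** (Original Penalty). Suppose $N\ge C_0n\log n$, $h\le c_0$ and $\lambda\asymp N\varphi$. With probability at least $1-O(n^{-10})$, for all $x\in\Omega$,

$$\|\widehat\theta(x)-\theta^*(x)\|_2\lesssim n^{3/2}\varphi+\sqrt n\,b(x).$$

Thus (3.2) holds on $\Omega_h$ if its constant may depend on $n$. To remove both qualifications, we reduce the penalty and extrapolate to the boundary. Let $x'$ be the point of $\Omega_h$ nearest to $x$, and define

$$\widetilde\theta(x)=2\widehat\theta(x')-\widehat\theta(2x'-x).$$

This estimator equals $\widehat\theta$ on $\Omega_h$.

**Corollary 3.3** (Repaired Estimator). Suppose (3.3) holds and $0<\lambda\lesssim N\varphi/n$. With probability at least $1-O(n^{-10})$,

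$$\sup_{x\in\Omega}\|\widetilde\theta(x)-\theta^*(x)\|_2\lesssim\sqrt n\left(\sqrt{\frac{n+\log m}{mh^d}}+h^2\right), \tag{3.4}$$

$$\sup_{x\in\Omega}\|\widetilde\theta(x)-\theta^*(x)\|_\infty\lesssim\sqrt{\frac{n\log m}{mh^d}}+h^2. \tag{3.5}$$

In particular, $\widetilde\theta$ satisfies the printed bound (3.2) whenever $n\lesssim\log m$, for example whenever $p\ge2^{-n/2}$.

Both corollaries are proved in Section C.

**Remark 3.4** ($h$ selection). Define

$$h_0=\Big(\frac{\log m}m\Big)^{1/(4+d)},\qquad \eta=\Big(\frac{n+\log m}m\Big)^{1/(4+d)}.$$

The bandwidth chosen in [NCP] is $h\asymp h_0$. Any $h\gtrsim h_0$ has $mh^d\gtrsim m^{4/(4+d)}(\log m)^{d/(4+d)}$. For large $n$, the scaling conditions of [NCP] therefore imply (3.3) at both $h\asymp h_0$ and $h\asymp\eta$. At $h\asymp\eta$, the bound (3.4) is of order $\sqrt n\,\eta^2$.

### 3.2 Necessity of the Corrections

**Proposition 3.5** (Counterexamples). Let $f\equiv1$, $N\ge C_0n\log n$ and $h=h_0$, with $L$ large enough that $h\le1/n$. Fix $v$ with $\mathbf 1^Tv=0$ and $\|v\|_\infty\le1\le\|v\|_2$. For all large $n$, the hypotheses of [NCP] on the sample sizes hold, and each of the following has probability at least $1/2$.

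(a) If $\theta^*\equiv v$ and $\lambda\asymp N\varphi$, then $\|\widehat\theta(x)-\theta^*(x)\|_2\gtrsim n\varphi\|v\|_2$ at any prescribed $x$.

(b) If $\theta^*(x)=x_1v$ and $0<\lambda\lesssim N\varphi$, then $\|\widehat\theta(0)-\theta^*(0)\|_2\gtrsim h\|v\|_2$.

Here $\varphi\asymp h^2$. Part (a) violates (3.2) by a factor of order at least $\sqrt n$. Part (b), with $L\to\infty$, violates it even if the constant may depend on $n$. The choice $v=(0,1,-1,0,\dots,0)$ shows that both failures persist if smoothness is measured in Euclidean norm. The choice $\|v\|_2\asymp\sqrt n$ shows that both terms of Corollary 3.2 are sharp.

**Proposition 3.6** (Minimax Bound). Let $f\equiv1$ and $\eta\le1/2$. There is a constant $c>0$ such that, for all large $n$, every estimator $\check\theta$ satisfies

$$\sup_{\theta^*\in\Theta}\mathbb P\Big(\sup_{x\in\Omega}\|\check\theta(x)-\theta^*(x)\|_2\ge c\sqrt n\,\eta^2\Big)\ge\frac12.$$

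The rate in Remark 3.4 is therefore optimal. Moreover, no estimator attains the printed rate $\sqrt n\,h_0^2$ when $n/\log m\to\infty$. This occurs under the hypotheses of [NCP], for example when $N\asymp n\log n$ and $L=n^{4+d}$. Both propositions are proved in Section D.

## 4 Inference

The entrywise bound transfers directly to the optimal assortment. At each $x$, label the items so that their known utilities satisfy $r_1(x)>\dots>r_n(x)>0$, and put

$$\Gamma_j(\beta,x)=\sum_{i=1}^j\Big(\frac{r_i(x)}{r_j(x)}-1\Big)e^{\beta_i-\beta_0}.$$

The smallest assortment maximizing expected utility is $\{1,\dots,\kappa^*(x)\}$, where $\kappa^*(x)=\max\{j:\Gamma_j(\theta^*(x),x)<1\}$ (Talluri and van Ryzin, 2004; see Shen et al., 2023, Theorem 1).

**Corollary 4.1.** Under the conditions of Corollary 3.3, let $\varepsilon$ be the bound in (3.5), including its constant. Define

$$D_\pm(x)=\max\{j:\Gamma_j(\widetilde\theta(x),x)<e^{\pm2\varepsilon}\}.$$

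With probability at least $1-O(n^{-10})$, we have $D_-(x)\le\kappa^*(x)\le D_+(x)$ for all $x\in\Omega$.

See Section C.3 for the proof. This band is conservative and depends on the model constants. It differs from the bootstrap band of [NCP, Theorems 4.1 and 4.2], about which we make no claim.

## 5 Conclusion

The uniform rate for the contextual MNL estimator follows from its likelihood equations, a bound on the score, and the fact that every pair of items is often offered together. The same equations show why the printed theorem needs correction. Future work could revisit the bootstrap theory of [NCP] with these corrections, or treat small assortments, where most pairs may never be offered together.

# Supplementary Materials

## A Proof of Theorem 3.1

Write $q=n+1$, $k=mh^d$, $\tau=\log m$ and $\mu=\lambda/N$. Expectations are conditional on $\mathcal E$. At a context $x$, abbreviate $\theta=\theta^*(x)$ and $\pi_t=\pi_t(\theta)$, and define

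$$w_t=\frac{K_h(X_t-x)}m,\qquad W_{ij}=\sum_{t:\ i,j\in A_t}w_t,\qquad g=\sum_tw_t(y_t-\pi_t),\qquad \xi=g-\mathbb Eg.$$

Assumption 2 gives, at every context,

$$e^{-2B}/q\le\pi_{ti}\le e^{2B}/|A_t|\qquad(i\in A_t). \tag{A.1}$$

### A.1 Lemmas for Proof of Theorem 3.1

Both lemmas are proved in Section B.

**Lemma A.1** (Design). If $N\ge C_0\log n$, then with probability at least $1-O(n^{-10})$ there are at most $2m$ decisions, every pair in $[n]_+$ lies in at least $m/8$ of the sets $A_t$, and $\sum_t|A_t|^{-1}\le9m/n$.

**Lemma A.2** (Weights and Score). Assume (3.3), and fix a design as in Lemma A.1. With probability at least $1-m^{-10}$, for all $x\in\Omega$,

$$\min_{i\ne j}W_{ij}\gtrsim1,\qquad \|\mathbb Eg\|_\infty\lesssim\frac{b(x)}n,\qquad \|\xi\|_\infty\lesssim\sqrt{\frac\tau{nk}},\qquad \|\xi\|_2\lesssim\sqrt{\frac{n+\tau}{nk}}.$$

The implicit constants remain valid if $C_0$ is increased or $c_0$ is decreased.

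### A.2 Proof of Estimation Rate

Since (3.3) implies $m\ge n$, both lemmas hold with probability at least $1-O(n^{-10})$. The rest of the proof is deterministic.

By (A.1) and Lemma A.2, there is a constant $\gamma>0$ such that

$$\sum_tw_t\pi_{ti}\pi_{tj}\ge\frac\gamma{q^2}\quad(i\neq j),\qquad \|g\|_\infty\le\frac\gamma{4q}. \tag{A.2}$$

For the second inequality, note that $q\|g\|_\infty\lesssim h+\sqrt{n\tau/k}\le c_0+C_0^{-1/2}$, and choose $c_0$ small and $C_0$ large.

The gradient of the objective in (3.1) is orthogonal to $\mathbf 1$ at every feasible point, so it vanishes at $\widehat\theta$. That is,

$$\sum_tw_t\big(\pi_t(\widehat\theta)-y_t\big)+\mu\widehat\theta=0. \tag{A.3}$$

Put $\delta=\widehat\theta-\theta$ and $Z_t=\sum_j\pi_{tj}e^{\delta_j}$. Then $\pi_{ti}(\widehat\theta)=\pi_{ti}e^{\delta_i}/Z_t$, and hence

$$\pi_{ti}(\widehat\theta)-\pi_{ti}=\sum_j\frac{\pi_{ti}\pi_{tj}}{Z_t}\big(e^{\delta_i}-e^{\delta_j}\big).$$

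Substituting in (A.3) gives the identity on which the proof rests:

$$\sum_j\sum_t\frac{w_t\pi_{ti}\pi_{tj}}{Z_t}\big(e^{\delta_i}-e^{\delta_j}\big)+\mu\widehat\theta_i=g_i\qquad(i\in[n]_+). \tag{A.4}$$

**Step 1: the error has bounded range.** Let $\delta_+$ and $\delta_-$ be the largest and smallest coordinates of $\delta$, attained at $i^+$ and $i^-$. Let $R=\delta_+-\delta_-$, and note that $e^{\delta_-}\le Z_t\le e^{\delta_+}$.

Subtract row $i^-$ of (A.4) from row $i^+$. All the resulting terms of the double sums are nonnegative. By (A.2), their total is at least

$$\frac{\gamma e^{-\delta_+}}{q^2}\sum_j\big[(e^{\delta_+}-e^{\delta_j})+(e^{\delta_j}-e^{\delta_-})\big]=\frac\gamma q(1-e^{-R}).$$

Therefore

$$\frac\gamma q(1-e^{-R})+\mu(\widehat\theta_{i^+}-\widehat\theta_{i^-})\le2\|g\|_\infty\le\frac\gamma{2q}.$$

If $\widehat\theta_{i^+}\ge\widehat\theta_{i^-}$, this gives $R\le\log2$. Otherwise $R<\theta_{i^-}-\theta_{i^+}\le2B$. In both cases $R\le2B$.

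**Step 2: the error solves a linear system.** By the mean value theorem, $e^{\delta_i}-e^{\delta_j}=e^{\zeta_{ij}}(\delta_i-\delta_j)$ for some $\zeta_{ij}=\zeta_{ji}\in[\delta_-,\delta_+]$. Thus (A.4) reads

$$\sum_ja_{ij}(\delta_i-\delta_j)+\mu\delta_i=g_i-\mu\theta_i,\qquad a_{ij}=\sum_tw_t\pi_{ti}\pi_{tj}\frac{e^{\zeta_{ij}}}{Z_t}. \tag{A.5}$$

Step 1 gives $e^{\zeta_{ij}}/Z_t\in[e^{-2B},e^{2B}]$, so $a_{ij}=a_{ji}\gtrsim q^{-2}$ for $i\ne j$.

Multiply (A.5) by $\delta_i$ and sum over $i$. Since $\mathbf 1^T\delta=0$,

$$\frac{\|\delta\|_2^2}q=\frac1{q^2}\sum_{i<j}(\delta_i-\delta_j)^2\lesssim\sum_{i<j}a_{ij}(\delta_i-\delta_j)^2\le\|\delta\|_2\,\|g-\mu\theta\|_2.$$

Next, $\delta_+\ge0$ and $\sum_j(\delta_+-\delta_j)=q\delta_+$, so row $i^+$ of (A.5) gives $\delta_+/q\lesssim\|g-\mu\theta\|_\infty$. Row $i^-$ bounds $-\delta_-$ in the same way. In both the Euclidean and the maximum norm, we conclude that

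$$\|\delta\|\lesssim n\big(\|\xi\|+\|\mathbb Eg\|+\mu\|\theta\|\big).$$

Inserting Lemma A.2 and $\|\theta\|_\infty\le B$ proves the theorem. $\square$

## B Proof of Lemmas for Theorem 3.1

We use two standard inequalities (Boucheron et al., 2013, Chapter 2).

- **Chernoff.** A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. It is at least $2\nu$ with probability at most $e^{-\nu/3}$.
- **Bernstein.** If the $V_t$ are independent, $|V_t|\le a$ and $\sum_t\mathbb EV_t^2\le\sigma^2$, then $|\sum_t(V_t-\mathbb EV_t)|\le\sigma\sqrt{2s}+as$ with probability at least $1-2e^{-s}$.

### B.1 Proof of Lemma A.1

The number of observed assortments offering a given pair is binomial with mean at least $N/4$. Outside an event of probability $q^2e^{-N/32}$, all these numbers are at least $N/8$, and $|\mathcal E|\le2N$.

Chernoff's inequality also shows that at most a fraction $e^{-n/16}$ of all subsets have fewer than $n/4$ elements. By Markov's inequality, at most $N/n$ of these are observed, outside an event of probability $ne^{-n/16}$. Then

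$$\sum_t|A_t|^{-1}\le L\Big(2N\cdot\frac4n+\frac Nn\Big)=\frac{9m}n.$$

Both exceptional probabilities are $O(n^{-10})$ when $C_0$ is large. $\square$

### B.2 Proof of Lemma A.2

Since $h\le1/3$, at least one orthant of the cube $x+[-h,h]^d$ lies in $\Omega$. Each orthant carries kernel mass $2^{-d}$. Hence

$$0\le w_t\lesssim\frac1k,\qquad \mathbb Ew_t\asymp\frac1m,\qquad \mathbb Ew_t^2\lesssim\frac1{km}. \tag{B.1}$$

**Bias.** For $i\in A_t$, let $P(z)=\pi_{ti}(\theta^*(z))$. Differentiation gives

$$\partial_a\log P=\partial_a\theta_i^*-\mathrm E_\pi\partial_a\theta^*,\qquad \partial_{ab}\log P=\partial_{ab}\theta_i^*-\mathrm E_\pi\partial_{ab}\theta^*-\mathrm{Cov}_\pi(\partial_a\theta^*,\partial_b\theta^*),$$

where the moments are over an item drawn from $\pi_t(\theta^*(z))$. These expressions are $O(1)$. By (A.1), the first and second derivatives of $P$ are therefore $O(1/|A_t|)$. As $f$ is Lipschitz, for $z\in\Omega$ with $\|z-x\|_\infty\le h$ we have

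$$f(z)[P(z)-P(x)]=f(x)\nabla P(x)^T(z-x)+O(h^2/|A_t|).$$

Integrate against $K_h(z-x)$ over $\Omega$. The linear term vanishes by symmetry if $x\in\Omega_h$, and is $O(h/|A_t|)$ otherwise. Thus

$$|\mathbb Eg_i|\lesssim\frac{b(x)}m\sum_t|A_t|^{-1}\lesssim\frac{b(x)}n.$$

**Weights at a fixed context.** Let $s_0=(4d+13)\tau$. Lemma A.1 and (B.1) give $\mathbb EW_{ij}\gtrsim1$. Bernstein's inequality with $s=s_0$ gives $|W_{ij}-\mathbb EW_{ij}|\lesssim\sqrt{\tau/k}$. Hence $W_{ij}\gtrsim1$ when $C_0$ is large.

**Score at a fixed context.** For a unit vector $u$, (A.1) bounds both $\mathbb E[(u^Ty_t)^2\mid X_t]$ and $(u^T\pi_t)^2$ by $e^{2B}/|A_t|$. The variables $w_tu^T(y_t-\pi_t)$ therefore have second moments summing to $O(1/(nk))$, and each is $O(\|u\|_\infty/k)$. With probability at least $1-2e^{-s}$,

$$|u^T\xi|\lesssim\sqrt{\frac s{nk}}+\frac{s\|u\|_\infty}k. \tag{B.2}$$

Apply this to the basis vectors with $s=s_0$. Since $n\tau\le k$, we get $\|\xi\|_\infty\lesssim\sqrt{\tau/(nk)}$.

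For the Euclidean norm, let $U$ be the set of unit vectors with $\|u\|_\infty\le\sqrt{\tau/(n+\tau)}$. Let $U_0$ be a maximal $1/2$-separated subset of $U$. Comparing volumes gives $|U_0|\le5^q$. Applying (B.2) with $s=s_0+2q$, and using $n\tau\le k$ again,

$$\max_{u\in U_0}|u^T\xi|\lesssim\sqrt{\frac{n+\tau}{nk}}.$$

Suppose $\xi\ne0$. If $\xi/\|\xi\|_2\in U$, then some $u\in U_0$ lies within $1/2$ of it, so $\|\xi\|_2\le2u^T\xi$. Otherwise $\|\xi\|_2\le\sqrt{(n+\tau)/\tau}\,\|\xi\|_\infty$. Either case gives the required bound.

Since $5^q\le e^{2q}$, the total failure probability at this context is at most

$$2\Big[\binom q2+q+1\Big]e^{-s_0}\le m^{-4d-10}.$$

**All contexts.** Take a union bound over a grid of mesh $m^{-3}$ with at most $m^{4d}$ points. Each $w_t$ is $O(1/(kh))$-Lipschitz in $x$. By the derivative bounds above, each $\pi_t$ is $O(1)$-Lipschitz in Euclidean norm. Hence $W_{ij}$, $g$ and $\mathbb Eg$ have Lipschitz constants of order $h^{-d-1}$, which is at most $m^2$ because $k\ge1$.

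Moving to the nearest grid point thus changes these quantities by $O(1/m)$. The bounds absorb this change, since $m$ is large and $nk\le m^2$. $\square$

## C Proofs of Corollaries

### C.1 Proof of Corollary 3.2

If $k\ge C_0n\tau$, apply Theorem 3.1. Otherwise $n\varphi^2\gtrsim1$, and a crude bound suffices.

Fix a design as in Lemma A.1. The bounds (B.1) hold for every $h\le1/3$. Bernstein's inequality with $s=(d+10)\log(mh^{-d})$ gives $\sum_tw_t\lesssim1+\varphi^2$ at a fixed context. Take a union bound over a grid of mesh $h^{d+1}$ with at most $h^{-d(d+2)}$ points. The sum is $O(h^{-d-1})$-Lipschitz, so the bound holds on $\Omega$ with probability at least $1-2m^{-10}$, and here $m\ge n$.

Equation (A.3) now gives $\|\widehat\theta\|_2\lesssim(1+\varphi^2)/\varphi\lesssim n\varphi$. Also $\|\theta\|_2\lesssim\sqrt n\lesssim n\varphi$. $\square$

### C.2 Proof of Corollary 3.3

Since $h\le1/3$, both $x'$ and $2x'-x$ lie in $\Omega_h$. Taylor's theorem at $x'$ gives

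$$\|\theta^*(x)-2\theta^*(x')+\theta^*(2x'-x)\|_\infty\lesssim h^2.$$

Apply Theorem 3.1 at these two points. The penalty term is absorbed, because $h^{-d}\le m$ gives $n\lambda/N\lesssim\varphi\lesssim\sqrt{\tau/k}+h^2$. $\square$

### C.3 Proof of Corollary 4.1

The coefficients of $\Gamma_j$ are nonnegative. On the event (3.5),

$$e^{-2\varepsilon}\Gamma_j(\widetilde\theta(x),x)\le\Gamma_j(\theta^*(x),x)\le e^{2\varepsilon}\Gamma_j(\widetilde\theta(x),x).$$

The index sets defining $D_-$, $\kappa^*$ and $D_+$ are therefore nested in that order. Each contains $j=1$, since $\Gamma_1=0$. $\square$

## D Proofs of Lower Bounds

### D.1 Proof of Proposition 3.5

Here $\tau/k=h^4\le n^{-4}$ and $m\ge n^{4+d}$. For large $n$, both (3.3) and the scaling conditions of [NCP] follow. Work on the events of Lemmas A.1 and A.2.

For any vector $u$, the weights in (A.5) satisfy

$$\sum_{i<j}a_{ij}(u_i-u_j)^2\le e^{2B}\sum_tw_t\mathrm{Var}_{\pi_t}(u)\le e^{4B}\|u\|_2^2\sum_t\frac{w_t}{|A_t|}.$$

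The last sum has expectation $O(1/n)$. By Markov's inequality, at a prescribed $x$ it is $O(1/n)$ with probability at least $3/4$. Since $\mu\lesssim h^2\le1/n$, the symmetric matrix of the system (A.5) then has operator norm $O(1/n)$. With probability at least $3/4-O(n^{-10})\ge1/2$, we thus have

$$\|\delta\|_2\gtrsim n\|g-\mu\theta\|_2,\qquad \|\xi\|_2\lesssim h^2\sqrt{\frac1\tau+\frac1n}=o(h^2). \tag{D.1}$$

The last estimate is as $n\to\infty$, uniformly in the admissible $L$.

(a) Here $\mathbb Eg=0$, $\theta=v$ and $\mu\asymp\varphi\asymp h^2$. Hence $\|g-\mu\theta\|_2\ge\mu\|v\|_2-o(h^2)\gtrsim\varphi\|v\|_2$, and (D.1) gives the claim.

(b) At $x=0$ we have $\theta=0$. For $s\in[0,1]$, Lemma A.1 gives

$$\frac{d}{ds}\,\frac1m\sum_tv^T\pi_t(sv)=\frac1m\sum_t\sum_{i<j}\pi_{ti}(sv)\pi_{tj}(sv)(v_i-v_j)^2\gtrsim\frac{\|v\|_2^2}n.$$

Integrate from $s=0$ to $z_1$, and then against $K_h(z)$, to obtain

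$$v^T\mathbb Eg\gtrsim\frac{\|v\|_2^2}n\int_\Omega z_1K_h(z)\,dz\asymp\frac{h\|v\|_2^2}n.$$

Thus $\|\mathbb Eg\|_2\gtrsim h\|v\|_2/n\ge h^2$. This dominates $\|\xi\|_2$, and (D.1) gives the claim. $\square$

### D.2 Proof of Proposition 3.6

We use two standard facts (Tsybakov, 2009, Chapter 2).

- **Varshamov–Gilbert.** For $r\ge8$, there are at least $2^{r/8}$ vectors in $\{\pm1\}^r$ at pairwise Hamming distance at least $r/8$.
- **Fano.** If $J\ge2$ laws each have Kullback–Leibler divergence at most $D$ from a common law, then any test among them errs with probability at least $1-(D+\log2)/\log J$ under one of them.

Take $r=\lfloor n/2\rfloor$. For each Varshamov–Gilbert vector $\sigma$, let $v$ be $(\sigma,-\sigma)$ padded with zeros to length $q$. Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $\psi$ and its first and second partial derivatives bounded by one.

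Place $\lfloor1/\eta\rfloor^d$ disjoint cubes $z+(0,\eta)^d$ in $\Omega$. For a constant $\alpha\in(0,1]$, define

$$\theta_{z,v}(x)=\alpha\eta^2\,\psi\big((x-z)/\eta\big)\,v.$$

These functions lie in $\Theta$. Any two are at distance $\gtrsim\alpha\sqrt n\,\eta^2$ in the norm $\sup_x\|\cdot\|_2$. Their number $J$ satisfies

$$\log J\gtrsim n+\log\frac1\eta\ge\frac{n+\tau-\log(n+\tau)}{4+d}\gtrsim n+\tau.$$

The Hessian of $\beta\mapsto\log\sum_{j\in A_t}e^{\beta_j}$ is the covariance matrix of the decision vector. Taylor's theorem therefore gives $\mathrm{KL}(\pi_t(\beta)\,\|\,\pi_t(0))\le\|\beta\|_\infty^2/2$. Averaging over the design and contexts, $m\eta^d$ decisions fall in each cube. The divergence of the data under $\theta_{z,v}$ from the data under $\theta^*\equiv0$ is thus at most

$$\alpha^2m\eta^{4+d}/2=\alpha^2(n+\tau)/2.$$

For small $\alpha$ and large $n$, Fano's inequality shows that every test errs with probability at least $1/2$ under some hypothesis. Apply this to the test that selects the hypothesis nearest to $\check\theta$. Whenever it errs, the estimation error is at least half the separation. $\square$
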